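# Guided proposals with measurable diffusivity: lower bounds and exceptional observation times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an elliptic or hypo-elliptic diffusion of which $LX_T$ is observed, where $L$ satisfies a Kalman rank condition. Assume that the noise acts on a fixed subspace, on which the diffusivity is bounded above and below, and that the drift is linear up to a term of linear growth in that subspace. The coefficients need only be measurable. We construct a path-dependent guided proposal that requires no matching condition. For almost every $T$ and almost every observed value, the conditioned law is absolutely continuous with respect to the law of the proposal. The mean relative entropy has a bound that is exponentially integrable in $T$.

We then show that this is sharp. For models whose volatility is driven by an independent hidden process, we prove a lower bound for all proposals that do not steer that process. For an integrated diffusion with a suitable bounded volatility, any prescribed exponentially integrable function of $T$ is, up to constants, such a lower bound. Likewise, all these proposals can be made singular on any prescribed null set of times.

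## 1. Introduction

Consider the stochastic differential equation (SDE)
$$
dX_t=\big(BX_t+D\beta(t,X_t)\big)\,dt+D\gamma(t,X_t)\,dW_t,\qquad X_0=x_0,\quad t\in[0,S], \tag{1}
$$
with constant matrices $B\in\mathbb R^{d\times d}$ and $D\in\mathbb R^{d\times k}$. Write $b$ for its drift, $\sigma=D\gamma$, $a=\sigma\sigma'$ and $\alpha=\gamma\gamma'$. The case $D=I_d$ gives elliptic diffusions. Other choices give integrated diffusions of any order, Langevin equations and nonlinear continuous-time autoregressions.

For $T\le S$ and an $m\times d$ matrix $L$, we wish to sample $X$ given that $V=LX_T$ equals $v$. This is the imputation step in inference for discretely observed diffusions. One usually adds a guiding term to the drift and reweights the resulting paths. This is possible only if the conditioned law $\mathbb P^\star_v$ is absolutely continuous with respect to the proposal law $\mathbb P^\circ_v$. We ask how much has to be assumed on the diffusivity for this to be achievable.

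### 1.1. Literature review

Delyon and Hu (2006) treat fully observed elliptic diffusions with smooth diffusivity, and some hypo-elliptic ones with state-independent diffusivity. Marchand (2011) extends the elliptic construction to partial observations.

Schauer et al. (2017) and van der Meulen and Schauer (2018) derive the guiding term from a linear auxiliary process, whose diffusivity has to match that of $X$ at time $T$. Bierkens et al. (2020) carry this over to hypo-elliptic models. Corstanje et al. (2023) admit further state-dependent diffusivities, still with a linear auxiliary process. Van der Meulen (2026) conditions (1), with constant $\gamma$, on a bearing. We know of no result for such proposals that allows a general measurable diffusivity.

More is known about marginal laws. A uniformly elliptic diffusion can have a singular law at a given time (Fabes and Kenig, 1981), although by Krylov's estimate it has a density at almost every time. Estimates of Krylov type for kinetic equations were recently obtained by Hao and Zhang (2026); see also Loher et al. (2026). Our argument yields a density along the way, and we do not claim this as new. Our subject is the comparison of the conditioned path law with an explicit proposal.

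### 1.2. Review of Bierkens et al. (2020)

Put $L(t)=Le^{(T-t)B}$. An auxiliary process with drift $Bx$ and diffusivity $\tilde a(t)$ gives the guiding term
$$
a(t,X_t)L(t)'\,\widehat G_t^{-1}\big(v-L(t)X_t\big), \tag{2}
$$
with the deterministic matrix $\widehat G_t=\int_t^TL(s)\tilde a(s)L(s)'ds$.

Theorem 2.14 of that paper gives absolute continuity for Lipschitz coefficients. It assumes a comparison of transition densities and a matching condition (their Assumptions 2.13 and 2.7). For an integrated diffusion, the matching condition forces $\alpha(T,\cdot)$ to be constant.

In their Section 7.1, the authors suggest that Marchand's method, which needs no matching, might be generalised by using in (2) the random Gramian
$$
G_t=\int_t^TL(s)a(s,X_s)L(s)'\,ds. \tag{3}
$$
This matrix depends on the future of the path, so it is not available in a forward simulation.

### 1.3. Approach

We regard $\widehat G_t$ as a forecast of $G_t$, and we measure a proposal by its mean relative entropy
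$$
\mathcal K(T)=\int \mathrm{KL}(\mathbb P^\star_v\,\|\,\mathbb P^\circ_v)\;\mathbb P(V\in dv).
$$
We call this its *cost*. For the relation between relative entropy and sample size in importance sampling, see Chatterjee and Diaconis (2018). There are three steps.

1. The cost of (2) is controlled by the squared forecast error, summed over all time scales. For $\beta=0$ there is an exact formula, which singles out (3).
2. An average over the recent past is a good enough forecast for almost every $T$, whatever the bounded, nondegenerate diffusivity.
3. When the volatility is hidden and independent, the forecast error is also a lower bound for every proposal that does not steer the volatility. An example then shows that step 2 cannot be improved within that class.

Step 1 builds on the relation between information drifts and mutual information (Ankirchner et al., 2006). Fluctuations of a quadratic variation were used to bound entropies by Eldan et al. (2020). Step 2 is a classical square function estimate (Stein, 1993). Step 3 uses the merging argument of Blackwell and Dubins (1962), Calderón–Zygmund stopping intervals, and a variant of the fact that Carleson families are sparse (Lerner and Nazarov, 2019).

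### 1.4. A toy problem

Let $X_{t,1}$ be a position and $X_{t,2}$ its velocity, with scalar diffusivity $\alpha_t=\alpha(t,X_t)$. Suppose that the position is observed. Our proposal adds to the drift of the velocity the term
$$
\frac{\alpha_t}{\bar\alpha_t}\cdot\frac{3\big(v-X_{t,1}-(T-t)X_{t,2}\big)}{(T-t)^2},\qquad \bar\alpha_t=\frac1{T-t}\int_{2t-T}^t\alpha_u\,du .
$$
The second factor is the drift of the Gaussian bridge. The first compares the present diffusivity with its average over a past window as long as the remaining time. The function $\alpha(T,\cdot)$ is never used.

### 1.5. Outline

Section 2 states the upper and lower bounds, and Section 3 gives the example. The proofs are in Sections 4 and 5. Section 6 discusses the restrictions. Two deterministic lemmas are proved in the appendices.

### 1.6. Frequently used notation

A prime denotes transposition, $\|\cdot\|$ the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Symmetric matrices are ordered as quadratic forms. Positive constants $c,C$ may change from line to line. They depend only on $B,D,L,x_0,S$ and the constant $\Lambda$ below, and in particular not on $T$.

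The filtration of the coordinate process $X$ is $(\mathcal F_t)$. For fixed $T$ put $Z_t=L(t)X_t$. Then $Z_T=V$ and
$$
dZ_t=f_t\,dt+dN_t,\qquad f_t=L(t)D\beta(t,X_t),
$$
where $N$ is a continuous martingale with $d\langle N\rangle_t=q_t\,dt$ and $q_t=L(t)a(t,X_t)L(t)'$. Thus $G_t=\int_t^Tq_s\,ds$. Finally,
$$
\Gamma_t=\int_t^TL(s)DD'L(s)'\,ds,\qquad |A|_t=\big\|\Gamma_t^{-1/2}A\,\Gamma_t^{-1/2}\big\|_F .
$$
"Almost every $v$" refers to the law of $V$, and "almost every $T$" to Lebesgue measure.

## 2. Main results

The following assumption is in force throughout.

**Assumption 2.1.** The functions $\beta$ and $\gamma$ are Borel measurable. For some $\Lambda\ge1$,
$$
\|\beta(t,x)\|\le\Lambda(1+\|x\|),\qquad \Lambda^{-1}I_k\le\alpha(t,x)\le\Lambda I_k .
$$
The matrix $[LD,LBD,\dots,LB^{d-1}D]$ has rank $m$. The measure $\mathbb P$ is the law of a weak solution of (1).

Uniqueness of solutions is not required. The rank condition makes $\Gamma_t$ invertible for $t<T$. Gronwall's lemma gives $\sup_t\mathbb E\|\beta(t,X_t)\|^2\le C$.

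### 2.1. Definition of the proposals

Let $\xi_t(v)$ be an $\mathbb R^m$-valued progressively measurable functional of the path, jointly measurable in $v$. We call $\xi$ a *pull* if, for each $v$,
$$
\mathcal E_t(v)=\exp\Big(\int_0^t\xi_s(v)'dN_s-\frac12\int_0^t\xi_s(v)'q_s\xi_s(v)\,ds\Big)
$$
is a $\mathbb P$-martingale on $[0,T)$. The corresponding proposal $\mathbb P_v^\circ$ is the law on $C([0,T),\mathbb R^d)$ with density $\mathcal E_t(v)$ on $\mathcal F_t$. By Girsanov's theorem it is the law of a weak solution of
$$
dX^\circ_t=\big(b(t,X_t^\circ)+a(t,X^\circ_t)L(t)'\xi_t(v)\big)dt+\sigma(t,X^\circ_t)\,dW_t .
$$
We regard $\mathbb P^\star_v$ as a law on the same space.

**Definition 2.2.** A *forecast* is a progressively measurable process $\widehat G$ of symmetric matrices, not depending on $v$, with $\Lambda^{-1}\Gamma_t\le\widehat G_t\le\Lambda\Gamma_t$. Its *error* is
$$
\Pi(T)=\mathbb E\int_0^T|G_t-\widehat G_t|_t^2\,\frac{dt}{T-t}.
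$$

A forecast defines $\xi_t(v)=\widehat G_t^{-1}(v-Z_t)$, which gives the guiding term (2). Away from $T$ the guided drift has linear growth and $\sigma$ is bounded. The usual localisation and Gronwall argument therefore shows that $\xi$ is a pull. We write $\tilde\rho_t$ for the density of the normal law $\mathrm N(Z_t,\widehat G_t)$.

### 2.2. Absolute continuity

**Theorem 2.3.** Fix $T\in(0,S]$ and a forecast with $\Pi(T)<\infty$.

(i) The vector $V$ has a density $\rho$ with finite differential entropy $h(V)$, and
$$\mathcal K(T)\le C\big(1+\Pi(T)\big).$$
In particular, $\mathbb P_v^\star\ll\mathbb P_v^\circ$ for almost every $v$.

(ii) If $f\equiv0$, then
$$
\mathcal K(T)=h(V)-\tfrac12\mathbb E\log\det(2\pi eG_0)+\tfrac12\,\mathbb E\int_0^T\ell_t\,dt, \tag{4}
$$
where $\ell_t=\operatorname{tr}\big[q_t(\widehat G_t^{-1}-G_t^{-1})G_t(\widehat G_t^{-1}-G_t^{-1})\big]\ge0$.

(iii) Suppose that $\widehat G$ is locally absolutely continuous on $[0,T)$ and that $\mathbb E|G_t-\widehat G_t|_t^2\to0$ as $t\uparrow T$. Put
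$$
\Psi_t=\exp\int_0^t\Big(f_s'\xi_s+\tfrac12\operatorname{tr}\big[(q_s+\partial_s\widehat G_s)(\xi_s\xi_s'-\widehat G_s^{-1})\big]\Big)ds .
$$
Then
$$
\lim_{t\uparrow T}\int_{\mathbb R^m}\mathbb E^\circ_v\Big|\tilde\rho_0(v)\Psi_t-\rho(v)\frac{d\mathbb P_v^\star}{d\mathbb P_v^\circ}\Big|\,dv=0 .
$$

Only the last term of (4) depends on the forecast, and it is a weighted mean square distance from $G_t^{-1}$. This gives a precise sense in which (3) is the right matrix. For the deterministic forecast of Section 1.2, $\Psi_t$ is the weight of Bierkens et al. (2020).

Now put $\alpha_u=\alpha(u,X_u)$ for $u\in[0,S]$, and $\alpha_u=\alpha(0,x_0)$ otherwise. The *trailing forecast* is
$$
\widehat G_t=\int_t^TL(s)D\,\bar\alpha_t\,D'L(s)'\,ds,\qquad \bar\alpha_t=\frac1{T-t}\int_{2t-T}^t\alpha_u\,du . \tag{5}
$$
Its weight is explicit, because $\partial_t\bar\alpha_t=(\alpha_t+\bar\alpha_t-2\alpha_{2t-T})/(T-t)$.

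**Theorem 2.4.** For the trailing forecast there is a measurable function $\Theta:(0,S]\to[0,\infty]$ such that
$$
\Pi(T)+\mathcal K(T)\le\Theta(T)\ \text{ for all }T,\qquad \int_0^Se^{c\,\Theta(T)}\,dT\le C .
$$
The conclusions of Theorem 2.3(i) and (iii) hold for almost every $T$. If $\alpha$ is Lipschitz in $(t,x)$ with constant $\lambda$, they hold for every $T$, and $\mathcal K(T)\le C\log(2+\lambda)$.

### 2.3. Lower bounds

One might hope to remove the exceptional times, or to improve the integrability, by a better forecast or a nonlinear pull. We rule this out in the following class of models.

**Definition 2.5.** A *hidden volatility model* is an instance of (1) with $X=(Y,U)$, $LX=L_1Y$ and
$$
dY_t=B_1Y_t\,dt+D_1\gamma_1(t,U_t)\,dW^{(1)}_t,\qquad dU_t=\beta_2(t,U_t)\,dt+\gamma_2(t,U_t)\,dW_t^{(2)}.
$$
Here $B=\operatorname{diag}(B_1,0)$, $D=\operatorname{diag}(D_1,I)$, the two Wiener processes are independent, and $\beta_2,\gamma_2$ are Lipschitz. Let $(\mathcal U_t)$ be the filtration of $U$.

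A probability kernel $(\mathbb P^\circ_v)$ *does not steer $U$* if the following holds under each $\mathbb P^\circ_v$. The process $(U_s)_{s<T}$ has its original law and, for every $t<T$, is conditionally independent of $\mathcal F_t$ given $\mathcal U_t$. Write $\mathcal K^*(T)$ for the infimum of the costs of these kernels.

No pull steers $U$. Indeed, $N$ is an integral against $W^{(1)}$, so $W^{(2)}$ remains a Wiener process in the full filtration after the change of measure. The class thus allows arbitrary nonlinear dependence of $\xi$ on $v$ and on the past. It includes the proposals of Bierkens et al. (2020) with $\tilde B=B$, even if $\tilde\beta$ and $\tilde\sigma$ depend on $v$.

Let $\delta^*_t=G_t-\mathbb E[G_t\mid\mathcal U_t]$. Let $\Pi^*(T)=\mathbb E\int_0^T|\delta_t^*|_t^2\,dt/(T-t)$ be the error of the forecast $\mathbb E[G_t\mid\mathcal U_t]$.

**Theorem 2.6.** In a hidden volatility model the following hold for every $T$.

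(i) $c\,\Pi^*(T)\le\mathcal K^*(T)\le C\big(1+\Pi^*(T)\big)$.

(ii) Suppose there are deterministic times $t_n\uparrow T$ and a number $c_0>0$ such that, for every $s<T$,
$$
\liminf_{n\to\infty}\mathbb E\big[\,|\delta^*_{t_n}|_{t_n}^2\mid\mathcal U_s\big]\ge c_0\quad\text{a.s.}
$$
Then every kernel that does not steer $U$ satisfies $\mathbb P^\star_v\perp\mathbb P_v^\circ$ for almost every $v$.

## 3. A hypo-elliptic model with prescribed exceptional times

Take $S=2$, start at the origin, and let
$$
dY_{t,1}=Y_{t,2}\,dt,\qquad dY_{t,2}=\sqrt{\vartheta(t,U_t)}\,dW_t^{(1)},\qquad dU_t=dW_t^{(2)},\qquad V=Y_{T,1}. \tag{6}
$$
For Borel $\vartheta$ with values in $[\frac12,\frac32]$ this is a hidden volatility model with $\Lambda=2$. The constants $c,C$ are now absolute.

**Theorem 3.1.** (i) Let $\varphi:(1,2]\to[-\infty,\infty]$ be measurable with $\int_1^2e^{\varphi}\,dT\le1$. There is a Borel function $\vartheta$ with values in $[\frac12,\frac32]$ such that, in model (6),
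$$
\mathcal K^*(T)\ge c\,\varphi(T)-C\qquad\text{for every }T\in(1,2].
$$
At every $T$ with $\varphi(T)=\infty$, each kernel that does not steer $U$ satisfies $\mathbb P^\star_v\perp\mathbb P^\circ_v$ for almost every $v$.

(ii) For every $\lambda\ge1$ there is a smooth $\vartheta$ with values in $[\frac12,\frac32]$ and Lipschitz constant at most $\lambda$ such that $\mathcal K^*(2)\ge c\log\lambda-C$.

Part (ii) shows that the logarithm in Theorem 2.4 has the right order for proposals that do not steer $U$. Part (i) gives an exact converse to the rest of that theorem.

**Corollary 3.2.** (a) A set $E\subset(1,2]$ is Lebesgue null if and only if there is a hidden volatility model with the following property: at every $T\in E$, each kernel that does not steer $U$ is singular to $\mathbb P^\star_v$ for almost every $v$.

(b) Let $\varphi:(1,2]\to[0,\infty]$ be measurable. Then $\int_1^2e^{\varepsilon\varphi}\,dT<\infty$ for some $\varepsilon>0$ if and only if there are a hidden volatility model and a finite constant $A$ with $\varphi\le A(1+\mathcal K^*)$ on $(1,2]$.

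*Proof.* The "if" parts follow from Theorem 2.4, since the proposal given by (5) does not steer $U$. For the converses, apply Theorem 3.1(i) to $\infty\cdot\mathbf 1_E$ and to $\varepsilon\varphi-\log\int_1^2 e^{\varepsilon\varphi}\,dT$. ∎

## 4. Proofs of Theorems 2.3 and 2.4

On $\mathbb R^m\times C([0,T),\mathbb R^d)$ define
$$
\mathbb J=\mathbb P(V\in dv)\,\mathbb P_v^\star,\qquad \mathbb Q=\mathbb P(V\in dv)\,\mathbb P_v^\circ,\qquad \mathcal H_t=\sigma(v)\vee\mathcal F_t .
$$
Then $\mathbb J$ is the law of $(V,X)$ under $\mathbb P$, and $\mathcal K(T)=\mathrm{KL}(\mathbb J\|\mathbb Q)$. A subscript $t$ on these measures denotes restriction to $\mathcal H_t$. Recall that $\mathrm{KL}(\mathbb J_t\|\mathbb Q_t)\uparrow\mathrm{KL}(\mathbb J\|\mathbb Q)$ as $t\uparrow T$.

By Lemma A.1, for $t<T$ and $t\le s\le T$,
$$
L(s)DD'L(s)'\le\frac{C\,\Gamma_t}{T-t},\qquad \Gamma_s\le C\,\frac{T-s}{T-t}\,\Gamma_t,\qquad \Gamma_t\le C\,\Gamma_{(t+T)/2}. \tag{7}
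$$
We also use that, for symmetric $A$, the number $\operatorname{tr}(PAP^*A)$ is increasing in each of the positive semidefinite matrices $P$ and $P^*$.

### 4.1. The expected Girsanov exponent

For $\varepsilon\ge0$ let $\zeta\sim\mathrm N(0,\varepsilon I_m)$ be independent of $X$, and set $V^\varepsilon=V+\zeta$. Add $\varepsilon I_m$ to $G,\widehat G,\Gamma$ to obtain $G^\varepsilon,\widehat G^\varepsilon,\Gamma^\varepsilon$, and define $\xi^\varepsilon,\mathcal E^\varepsilon,\ell^\varepsilon$ from these. Since $\log\mathcal E^\varepsilon_t(v)$ is a polynomial in $v$, we may substitute $v=V^\varepsilon$.

**Lemma 4.1.** Let $0\le s<t\le T$, with $t<T$ if $\varepsilon=0$. Then
$$
\mathbb E\log\frac{\mathcal E^\varepsilon_t(V^\varepsilon)}{\mathcal E^\varepsilon_s(V^\varepsilon)}=\frac12\,\mathbb E\log\frac{\det G^\varepsilon_s}{\det G_t^\varepsilon}-\frac12\,\mathbb E\int_s^t\ell^\varepsilon_u\,du+R,
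$$
where $|R|\le C\sqrt{T-s}$, and $R=0$ if $f\equiv0$. Moreover,
$$\ell_u^\varepsilon\le C\,|G_u-\widehat G_u|_u^2/(T-u).$$
The constants do not depend on $\varepsilon$.

*Proof.* Write $M_u=(\widehat G^\varepsilon_u)^{-1}$. Both $G_u^\varepsilon$ and $\widehat G_u^\varepsilon$ lie between $\Lambda^{-1}\Gamma_u^\varepsilon$ and $\Lambda\Gamma_u^\varepsilon$. Hence (7) gives
$$
M_uq_uM_u\le C(T-u)^{-1}(\Gamma_u^\varepsilon)^{-1}. \tag{8}
$$

*The stochastic integral.* Let $A_u=\int_s^{u\wedge t}M_r\,dN_r$, a martingale with bounded quadratic variation. We have
$$\int_s^t\xi^\varepsilon_u(v)'dN_u=v'A_T-\int_s^tZ_u'\,dA_u,$$
and the last integral has mean zero. At $v=V^\varepsilon$ the expectation is therefore
$$
\mathbb E[Z_T'A_T]=\mathbb E\int_s^t\operatorname{tr}(M_uq_u)\,du+\mathbb E\int_s^Tf_u'A_u\,du .
$$
By (7) and (8),
$$
\mathbb E\|D'L(u)'A_u\|^2=\mathbb E\int_s^{u\wedge t}\operatorname{tr}\big(L(u)DD'L(u)'M_rq_rM_r\big)dr\le\int_s^u\frac{C\,dr}{(T-r)^2}\le\frac C{T-u}.
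$$
By Cauchy–Schwarz, the term containing $f$ is at most $C\sqrt{T-s}$ in absolute value.

*The quadratic term.* Write $V^\varepsilon-Z_u=\Delta_u+F_u$, with $\Delta_u=N_T-N_u+\zeta$ and $F_u=\int_u^Tf_r\,dr$. The martingale property of $N$ and (7) give
$$
\mathbb E[\Delta_u\Delta_u'\mid\mathcal F_u]=\mathbb E[G_u^\varepsilon\mid\mathcal F_u],\quad \mathbb E\|(\Gamma_u^\varepsilon)^{-1/2}\Delta_u\|^2\le C,\quad \mathbb E\|(\Gamma^\varepsilon_u)^{-1/2}F_u\|^2\le C(T-u). \tag{9}
$$
Together with (8), this yields
$$
\mathbb E\big[\xi^\varepsilon_u(V^\varepsilon)'q_u\,\xi^\varepsilon_u(V^\varepsilon)\big]=\mathbb E\operatorname{tr}(q_uM_uG_u^\varepsilon M_u)+O\big((T-u)^{-1/2}\big),
$$
with no remainder if $f\equiv0$.

*Completing the square.* Pathwise,
$$
\operatorname{tr}(M_uq_u)-\tfrac12\operatorname{tr}(q_uM_uG^\varepsilon_uM_u)=\tfrac12\operatorname{tr}\big(q_u(G^\varepsilon_u)^{-1}\big)-\tfrac12\ell^\varepsilon_u=-\tfrac12\,\partial_u\log\det G_u^\varepsilon-\tfrac12\ell_u^\varepsilon .
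$$
Integration over $[s,t]$ gives the formula.

Finally, with $\delta=G_u-\widehat G_u$ we have $\ell_u^\varepsilon=\operatorname{tr}[M_uq_uM_u\,\delta\,(G_u^\varepsilon)^{-1}\delta]$. The bound on $\ell^\varepsilon_u$ follows from (8) and $(\Gamma_u^\varepsilon)^{-1}\le\Gamma_u^{-1}$. ∎

### 4.2. Gaussian approximation of the conditional law

Let $\Pi_s$ be the error in Definition 2.2 with the integral restricted to $[s,T]$. Put
$$
\omega_s=\Pi_s+\mathbb E|G_s-\widehat G_s|_s^2+\sqrt{T-s},\qquad H^G_s=\tfrac12\mathbb E\log\det(2\pi eG_s).
$$
Let $\tilde{\mathbb J}_s$ be the probability measure on $\mathcal H_s$ with density $\tilde\rho_s(v)$ relative to $dv\otimes\mathbb P$.

**Lemma 4.2.** Suppose $\Pi(T)<\infty$ and let $s<T$. Then $\mathrm{KL}(\mathbb J_s\|\tilde{\mathbb J}_s)\le C\omega_s$. Consequently $V$ has a conditional density $\rho_s$ given $\mathcal F_s$, and $H_s=-\mathbb E\log\rho_s(V)$ satisfies $|H_s-H_s^G|\le C\omega_s$.

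*Proof.* By (9),
$$
-\mathbb E\log\tilde\rho_s(V)-H^G_s=\tfrac12\mathbb E\big[\operatorname{tr}(\widehat G_s^{-1}G_s)-m-\log\det(\widehat G_s^{-1}G_s)\big]+O(\sqrt{T-s}).
$$
The eigenvalues $x$ of $\widehat G_s^{-1}G_s$ lie in $[\Lambda^{-2},\Lambda^2]$, where $0\le x-1-\log x\le C(x-1)^2$. Therefore
$$
\big|\mathbb E\log\tilde\rho_s(V)+H_s^G\big|\le C\omega_s. \tag{10}
$$

Take $\varepsilon>0$. Let $p_\varepsilon$ be the density of $\zeta$, and let $\rho^\varepsilon_s$ be the conditional density of $V^\varepsilon$ given $\mathcal F_s$. The number $H_s^\varepsilon=-\mathbb E\log\rho_s^\varepsilon(V^\varepsilon)$ is finite, since $\rho_s^\varepsilon$ is bounded and $V^\varepsilon$ is square integrable. Each $\mathcal E^\varepsilon(v)$ is a supermartingale on $[0,T]$, so
$$
\mathbb E\Big[\frac{\rho_s^\varepsilon(V^\varepsilon)}{p_\varepsilon(\zeta)}\,\frac{\mathcal E^\varepsilon_T(V^\varepsilon)}{\mathcal E^\varepsilon_s(V^\varepsilon)}\Big]=\int\mathbb E\Big[\rho_s^\varepsilon(v)\frac{\mathcal E^\varepsilon_T(v)}{\mathcal E^\varepsilon_s(v)}\Big]dv\le1 .
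$$
Apply Jensen's inequality and Lemma 4.1 with $t=T$. Since $G_T^\varepsilon=\varepsilon I_m$, the terms containing $\log\varepsilon$ cancel, and we obtain
$$
H_s^\varepsilon\ge\tfrac12\mathbb E\log\det(2\pi eG_s^\varepsilon)-C\omega_s\ge H^G_s-C\omega_s .
$$

The law of $(V^\varepsilon,X|_{[0,s]})$ has relative entropy $-H_s^\varepsilon-\mathbb E\log\tilde\rho_s(V^\varepsilon)$ with respect to $\tilde{\mathbb J}_s$. As $\varepsilon\downarrow0$, this law converges weakly to $\mathbb J_s$, and $\mathbb E\log\tilde\rho_s(V^\varepsilon)\to\mathbb E\log\tilde\rho_s(V)$. Lower semicontinuity of relative entropy and (10) give the first claim.

The last claim follows from (10) and $H_s=-\mathbb E\log\tilde\rho_s(V)-\mathrm{KL}(\mathbb J_s\|\tilde{\mathbb J}_s)$. ∎

### 4.3. Proof of Theorem 2.3

Lemma 4.2 at $s=0$ gives $\rho=\rho_0$ and $h(V)=H_0$. Relative to $dv\otimes\mathbb P$, the measures $\mathbb J_t$ and $\mathbb Q_t$ have densities $\rho_t(v)$ and $\rho(v)\mathcal E_t(v)$. By Lemma 4.1,
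$$
\begin{aligned}
\mathrm{KL}(\mathbb J_t\|\mathbb Q_t)&=H_0-H_t-\mathbb E\log\mathcal E_t(V)\\
&=(H_0-H_0^G)-(H_t-H_t^G)+\tfrac12\mathbb E\int_0^t\ell_u\,du-R .
\end{aligned}
$$
Since $\Pi(T)<\infty$, we have $\omega_t\to0$ along some sequence $t\uparrow T$. Also $\omega_0\le C+\Pi(T)$. Passing to the limit along that sequence proves (i) and (ii).

For (iii), Itô's formula gives
$$
d\log\tilde\rho_t(v)=\xi_t'\,dZ_t-\tfrac12\operatorname{tr}\big[\widehat G_t^{-1}(q_t+\partial_t\widehat G_t)\big]dt+\tfrac12\xi_t'(\partial_t\widehat G_t)\xi_t\,dt .
$$
Hence $\tilde\rho_t/\mathcal E_t=\tilde\rho_0\Psi_t$. Relative to the measure $dv\,\mathbb P^\circ_v$, the densities of $\tilde{\mathbb J}_t$ and $\mathbb J_t$ are therefore $\tilde\rho_0\Psi_t$ and $\rho(v)\,d\mathbb J_t/d\mathbb Q_t$.

By Pinsker's inequality and Lemma 4.2, their $L^1$ distance is at most $C\sqrt{\omega_t}$, which now tends to zero. By martingale convergence, the second density tends in $L^1$ to $\rho(v)\,d\mathbb P_v^\star/d\mathbb P^\circ_v$. ∎

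### 4.4. Proof of Theorem 2.4

Let $\kappa_\tau$ be the kernel of Lemma A.1. For $T\in\mathbb R$ and $0<\tau\le S$ define
$$
\delta(T,\tau)=\int_0^1\kappa_\tau(y)\Big(\alpha_{T-\tau y}-\int_1^2\alpha_{T-\tau z}\,dz\Big)\kappa_\tau(y)'\,dy,\qquad \Theta_0(T)=\mathbb E\int_0^S\|\delta(T,\tau)\|_F^2\,\frac{d\tau}\tau .
$$
For the trailing forecast, $|G_t-\widehat G_t|_t=\|\delta(T,T-t)\|_F$. Thus $\Pi(T)\le\Theta_0(T)$.

Each entry of $\delta(T,\tau)$ is a sum of $k^2$ terms of the form $\int_0^2\psi_\tau(y)g(T-\tau y)\,dy$, where $g$ is an entry of $u\mapsto\alpha_u$. On $[0,1]$, the function $\psi_\tau$ is a product of two entries of $\kappa_\tau$. On $(1,2]$ it equals the constant that makes $\int\psi_\tau=0$, and elsewhere it vanishes. It depends neither on $T$ nor on the path.

By Lemma A.1, the supremum and total variation of $\psi_\tau$ are at most $C$. This has two consequences. First, $\delta(\cdot,\tau)$ is bounded by $C$ and is Lipschitz with constant $C/\tau$. Second, the Fourier transform satisfies $|\widehat\psi_\tau(x)|\le C\min(|x|,|x|^{-1})$. For $g\in L^2(\mathbb R)$, Plancherel's theorem then gives
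$$
\int_{\mathbb R}\int_0^S\Big|\int\psi_\tau(y)g(T-\tau y)\,dy\Big|^2\frac{d\tau}\tau\,dT\le\|g\|_{L^2}^2\,\sup_x\int_0^S|\widehat\psi_\tau(\tau x)|^2\frac{d\tau}\tau\le C\|g\|^2_{L^2}. \tag{11}
$$

Let $I$ be a bounded interval, and split the integral defining $\Theta_0$ at $\tau=|I|$.

- For $T\in I$, the part with $\tau\le|I|$ involves $\alpha_u$ only on a fixed interval of length $3|I|$. Applying (11) pathwise to this restriction shows that its average over $I$ is at most $C$.
- The part with $\tau>|I|$ is Lipschitz in $T$, with constant $C\int_{|I|}^\infty\tau^{-2}d\tau=C/|I|$.

So the mean oscillation of $\Theta_0$ over every interval is at most $C$. Taking $I=(0,S]$ shows that its mean over $(0,S]$ is also at most $C$.

The inequality of John and Nirenberg (1961) states the following. If all mean oscillations of a function $g$ are at most $A$, then $|I|^{-1}\int_I\exp(c_1|g-g_I|/A)\le C_1$, where $g_I$ is the mean over $I$ and $c_1,C_1$ are absolute. Hence $\int_0^Se^{c\Theta_0}\,dT\le C$. By Theorem 2.3 we may take $\Theta=C(1+\Theta_0)$.

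It remains to check the hypothesis of Theorem 2.3(iii) and the Lipschitz case. We have
$$
\mathbb E\|\delta(T,\tau)\|_F^2\le\frac C\tau\,\mathbb E\int_{T-2\tau}^T\|\alpha_u-\alpha_T\|^2\,du .
$$
For almost every $T$ this tends to zero as $\tau\downarrow0$, by Lebesgue's differentiation theorem, Fubini's theorem and bounded convergence.

If $\alpha$ is Lipschitz with constant $\lambda$, the right-hand side is at most $C\min(1,\lambda^2\tau)$ for every $T\in(0,S]$. This gives $\Pi(T)\le C\log(2+\lambda)$. ∎

## 5. Proofs of Theorems 2.6 and 3.1

In a hidden volatility model, $f\equiv0$ and $G$ is a functional of $U$. Put
$$
z_t=\Gamma_t^{-1/2}(v-Z_t),\qquad g_t=\Gamma_t^{-1/2}G_t\Gamma_t^{-1/2}\le\Lambda I_m .
$$
The vector $z_t$ is $\mathcal H_t$-measurable. We compare two facts.

- Under $\mathbb J$, given $\mathcal F_t$ and the whole path of $U$, the vector $z_t$ has law $\mathrm N(0,g_t)$. It therefore carries information on the future of $U$.
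- Under $\mathbb Q$, for a kernel that does not steer $U$, we have $\mathbb E_{\mathbb Q}[\eta\mid\mathcal H_t]=\mathbb E[\eta\mid\mathcal U_t]$ for every bounded functional $\eta$ of $U$.

### 5.1. Proof of Theorem 2.6(i)

The upper bound is Theorem 2.3 for the forecast $\mathbb E[G_t\mid\mathcal U_t]$.

For the lower bound, fix a kernel that does not steer $U$. For $j\ge0$ let $t_j=T(1-2^{-j})$ and $z_j=z_{t_j}$, and set
$$
\eta_j=\mathbb E[g_{t_j}\mid\mathcal U_{t_{j+1}}]-\mathbb E[g_{t_j}\mid\mathcal U_{t_j}] .
$$
Then $\|\eta_j\|\le\Lambda$ and $\mathbb E_{\mathbb Q}[\eta_j\mid\mathcal H_{t_j}]=0$. Let $0<\theta\le1/(4\Lambda^2)$. From $e^x\le1+x+\frac12x^2e^{|x|}$ we get
$$
\mathbb E_{\mathbb Q}\big[e^{\theta z_j'\eta_jz_j}\mid\mathcal H_{t_j}\big]\le e^{\theta^2r_j},\qquad r_j=\tfrac12\|z_j\|^4e^{\|z_j\|^2/(4\Lambda)}\,\mathbb E\big[\|\eta_j\|_F^2\mid\mathcal U_{t_j}\big].
$$
So $\Sigma_n=\sum_{j<n}(\theta z_j'\eta_jz_j-\theta^2r_j)$ satisfies $\mathbb E_{\mathbb Q}e^{\Sigma_n}\le1$. The Donsker–Varadhan inequality gives
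$$\mathrm{KL}(\mathbb J\|\mathbb Q)\ge\mathbb E_{\mathbb J}\Sigma_n-\log\mathbb E_{\mathbb Q}e^{\Sigma_n}\ge\mathbb E_{\mathbb J}\Sigma_n.$$

Conditioning on $U$ under $\mathbb J$, we find
$$
\mathbb E_{\mathbb J}[z_j'\eta_jz_j]=\mathbb E\operatorname{tr}(\eta_jg_{t_j})=\mathbb E\|\eta_j\|_F^2,\qquad \mathbb E_{\mathbb J}r_j\le C\,\mathbb E\|\eta_j\|_F^2 .
$$
Choosing $\theta$ small and letting $n\to\infty$ yields
$$
\mathrm{KL}(\mathbb J\|\mathbb Q)\ge c\sum_{j\ge0}\mathbb E\|\eta_j\|_F^2. \tag{12}
$$

We now compare this sum with $\Pi^*(T)$. Since $G_0-G_t$ is $\mathcal U_t$-measurable, $\delta_t^*=G_0-\mathbb E[G_0\mid\mathcal U_t]$. For the same reason, the matrices $A_j=\Gamma_{t_j}^{1/2}\eta_j\Gamma_{t_j}^{1/2}$ are the increments of the martingale $\mathbb E[G_0\mid\mathcal U_{t_j}]$, which converges to $G_0$.

Let $t\in[t_i,t_{i+1}]$ and $j\ge i$. By (7), $\Gamma_{t_j}\le C2^{i-j}\Gamma_t$, and so $|A_j|_t\le C2^{i-j}\|\eta_j\|_F$. By orthogonality,
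$$
\mathbb E|\delta_t^*|_t^2\le\mathbb E|\delta_{t_i}^*|_t^2=\sum_{j\ge i}\mathbb E|A_j|_t^2\le C\sum_{j\ge i}4^{i-j}\,\mathbb E\|\eta_j\|_F^2 .
$$
Integrate against $dt/(T-t)$ and sum over $i$. This gives $\Pi^*(T)\le C\sum_j\mathbb E\|\eta_j\|_F^2$, and (12) completes the proof. ∎

### 5.2. Proof of Theorem 2.6(ii)

Now put $z_n=z_{t_n}$, $\eta_n=g_{t_n}-\mathbb E[g_{t_n}\mid\mathcal U_{t_n}]$ and $b_n=\mathbb E_{\mathbb J}[\eta_n\mid\mathcal H_{t_n}]$. Then $\|\eta_n\|\le\Lambda$, $\|b_n\|\le\Lambda$ and $\mathbb E_{\mathbb Q}[\eta_n\mid\mathcal H_{t_n}]=0$.

Let $\mathbb M=(\mathbb J+\mathbb Q)/2$, $p=d\mathbb J/d\mathbb M$ and $A=\{0<p<2\}$. To prove $\mathbb J\perp\mathbb Q$ we must show that $\mathbb J(A)=0$.

Set $p_n=\mathbb E_{\mathbb M}[p\mid\mathcal H_{t_n}]$ and $\epsilon_n=\mathbb E_{\mathbb M}[\,|p-p_n|\mid\mathcal H_{t_n}]$. By martingale convergence, $p_n\to p$ almost surely and $\epsilon_n\to0$ in $L^1(\mathbb M)$. Use Bayes' formula to compare the conditional expectations of $\eta_n$ under $\mathbb J$ and under $\mathbb Q$ with the one under $\mathbb M$. This gives
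$$
\|b_n\|\le\Lambda\epsilon_n\Big(\frac1{p_n}+\frac1{2-p_n}\Big)\qquad\text{on }A .
$$
Hence $b_n\mathbf 1_A\to0$ in $\mathbb J$-probability, and by boundedness also in $L^2(\mathbb J)$.

Let $F\in\mathcal F_s$ with $s<T$. For $t_n\ge s$,
$$
\mathbb E_{\mathbb J}[\mathbf 1_Fz_n'b_nz_n]=\mathbb E_{\mathbb J}[\mathbf 1_Fz_n'\eta_nz_n]=\mathbb E[\mathbf 1_F\operatorname{tr}(\eta_ng_{t_n})]=\mathbb E\big[\mathbf 1_F\,\mathbb E[\|\eta_n\|_F^2\mid\mathcal U_s]\big].
$$
Apply Fatou's lemma and the hypothesis on the right. On the left, split $F$ into $F\cap A$ and $F\setminus A$, and use Cauchy–Schwarz with $\mathbb E_{\mathbb J}\|z_n\|^4\le C$. The result is
$$
c_0\,\mathbb J(F)\le C\,\mathbb J(F\setminus A)^{1/2}.
$$

Under $\mathbb J$ we have $v=\lim_{t\uparrow T}Z_t$. So $A$ can be approximated in $\mathbb J$-measure by sets $F\in\bigcup_{s<T}\mathcal F_s$, and therefore $\mathbb J(A)=0$. The sections of a set that separates $\mathbb J$ from $\mathbb Q$ separate $\mathbb P^\star_v$ from $\mathbb P_v^\circ$ for almost every $v$. ∎

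### 5.3. Proof of Theorem 3.1

We use functions of the form
$$
\vartheta(t,u)=1+\frac12\sum_{n\ge1}\chi_n(t)\cos(2^nu),\qquad \chi_n\ge0,\qquad \sum_n\chi_n\le1, \tag{13}
$$
with Borel $\chi_n$. The term $\cos(2^nU_t)$ is hard to forecast over a time of order $4^{-n}$. Call $n$ *active at $T$* if
$$
\int_{T-2\cdot4^{-n}}^T\chi_n(t)\,dt\ge\frac{4^{-n}}{16},
$$
and let $\mathcal N(T)$ be the number of active indices. The next lemma shows that each active index contributes a fixed forecast error, which the other terms cannot cancel.

**Lemma 5.1.** There are absolute constants $c_0>0$ and $n_0\in\mathbb N$ with the following property. If $n$ is active at $T$, $2\cdot4^{-n}\le T-t\le4^{1-n}$ and $0\le s\le t-4^{n_0-n}$, then
$$
\mathbb E\big[\,|\delta_t^*|_t^2\mid\mathcal U_s\big]\ge c_0\quad\text{a.s.}
$$

*Proof.* Put $\tau=T-t$. In model (6), $\Gamma_t=\tau^3/3$ and
$$G_t/\Gamma_t=\int_t^Tw(r)\,\vartheta(r,U_r)\,dr,$$
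where $w(r)=3(T-r)^2/\tau^3$ is a probability density on $[t,T]$. Therefore
$$
\frac{2\delta_t^*}{\Gamma_t}=\sum_{j\ge1}\operatorname{Re}\big(e^{\mathrm i2^jU_t}\zeta_j\big),\qquad \zeta_j=\int_t^Tw(r)\chi_j(r)\Big(e^{\mathrm i2^j(U_r-U_t)}-e^{-4^j(r-t)/2}\Big)dr .
$$
The sequence $(\zeta_j)$ is independent of $\mathcal U_t$, and $\sum_j|\zeta_j|\le2$. Split the sum into $\Sigma_{\rm low}$, over $j<n-n_0$, and $\Sigma_{\rm high}$, over the remaining $j$.

*Low frequencies.* The function $\sum_{j<n-n_0}\chi_j(r)\cos(2^ju)$ is Lipschitz in $u$ with constant $2^{n-n_0}$. A conditional variance is at most the mean square deviation from any $\mathcal U_t$-measurable variable. Comparing $U_r$ with $U_t$ therefore gives
$$
\mathbb E[\Sigma_{\rm low}^2\mid\mathcal U_t]\le4^{n-n_0}\tau\le4^{1-n_0}.
$$

*High frequencies.* The function $u\mapsto\mathbb E[\Sigma_{\rm high}^2\mid U_t=u]$ has period $2\pi2^{n_0-n}$. By Parseval's identity, its mean over a period is at least $\frac12\mathbb E|\zeta_n|^2$.

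Given $\mathcal U_s$, the variable $2^{n-n_0}U_t$ is normal with variance at least one. Its law modulo $2\pi$ thus dominates $c_1$ times the uniform law, for an absolute $c_1>0$. Hence
$$\mathbb E[\Sigma_{\rm high}^2\mid\mathcal U_s]\ge\tfrac12c_1\,\mathbb E|\zeta_n|^2.$$

*The active term.* A direct computation gives
$$
\mathbb E|\zeta_n|^2=\int_t^T\!\!\int_t^T(w\chi_n)(r_1)\,(w\chi_n)(r_2)\;e^{-4^n|r_1-r_2|/2}\big(1-e^{-4^n((r_1\wedge r_2)-t)}\big)\,dr_1\,dr_2 .
$$
The integrand is nonnegative. Remove a piece of length $4^{-n}/64$ from each end of $[T-2\cdot4^{-n},T]$. On what remains:

- the integral of $\chi_n$ is at least $4^{-n}/32$;
- $w\ge c\,4^n$;
- the product of the last two factors is at least $e^{-1}(1-e^{-1/64})$.

So $\mathbb E[\Sigma_{\rm high}^2\mid\mathcal U_s]\ge c_2$, where $c_2>0$ does not depend on $n_0$.

Choose $n_0$ with $4^{1-n_0}\le c_2/4$. The triangle inequality in conditional $L^2$ gives the claim with $c_0=c_2/16$. ∎

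Let $T\in(1,2]$. For each active $n\ge n_0+2$ we may apply the lemma with $s=0$. The corresponding ranges of $t$ are disjoint, and each has measure $\log2$ for $dt/(T-t)$. Thus $\Pi^*(T)\ge c_0(\log2)(\mathcal N(T)-n_0-1)$, and Theorem 2.6(i) gives
$$
\mathcal K^*(T)\ge c\,\mathcal N(T)-C. \tag{14}
$$
If $\mathcal N(T)=\infty$, the lemma also verifies the hypothesis of Theorem 2.6(ii), with the times $T-2\cdot4^{-n}$ for active $n$.

Lemma B.1 provides functions $\chi_n$ with $\mathcal N(T)\ge\varphi(T)/\log8-1$ for every $T\in(1,2]$. This proves (i).

For (ii), fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(1,2)$ with $\int\chi\ge1/16$. Put $\chi_n(t)=\chi(4^n(2-t))$ for $n\le n_1$, and $\chi_n=0$ otherwise. The supports are disjoint, and $\mathcal N(2)=n_1$. The function (13) is smooth, with Lipschitz constant at most $C4^{n_1}$.

Take the largest $n_1\geq 1$ for which this bound is at most $\lambda$, or $n_1=0$ if there is none. Then (14) gives (ii). ∎

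## 6. Discussion

### 6.1. Scope of the upper bounds

Theorems 2.3 and 2.4 concern almost every observed value, whereas Theorem 2.14 of Bierkens et al. (2020) concerns a given one. We prove $\mathbb P^\star_v\ll\mathbb P^\circ_v$, which is the direction needed for reweighting. We do not claim equivalence. Proposed paths that miss the target have likelihood ratio zero.

Nonlinear drift outside the column space of $D$, as in the FitzHugh–Nagumo model, is not covered. Neither is time discretisation.

### 6.2. Steering the volatility

Any lower bound must restrict the proposal, since $\mathbb P_v^\star$ itself has cost zero. Our only restriction is that the hidden process keeps its own dynamics. At the exceptional times of Theorem 3.1, every valid proposal must therefore change the dynamics of $U$, although $U$ is not observed and does not appear in the drift. Learned corrections such as those of Yang et al. (2025) are free to do this, and our lower bounds do not apply to them.

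## Appendix A. Scaling of the Gramian

The following lemma takes the place of the model-specific scaling matrices in Bierkens et al. (2020).

**Lemma A.1.** For $0<\tau\le S$ and $y\in[0,1]$ put
$$
\kappa_\tau(y)=\sqrt\tau\,\Big(\int_0^\tau Le^{uB}DD'e^{uB'}L'\,du\Big)^{-1/2}Le^{\tau yB}D .
$$
Then $\|\kappa_\tau(y)\|+\|\partial_y\kappa_\tau(y)\|\le C$, and (7) holds.

*Proof.* Let $P_\tau$ be the characteristic polynomial of $\tau B$. By the Cayley–Hamilton theorem, every linear combination $g$ of entries of $\kappa_\tau$ solves $P_\tau(\partial_y)g=0$.

Parametrise the solutions of this equation by their $d$ initial values. Then $\int_0^{1/2}g^2$ is a positive definite quadratic form, which depends continuously on $\tau\in[0,S]$. By compactness,
$$
\sup_{[0,1]}\big(g^2+(\partial_yg)^2\big)\le C\int_0^{1/2}g^2\,dy. \tag{15}
$$
Since $\int_0^1\kappa_\tau\kappa_\tau'\,dy=I_m$, the stated bound follows.

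For $\tau=T-t$, the inequality $\kappa_\tau\kappa_\tau'\le CI_m$ is the first part of (7). Integrating it gives the second part. Applying (15) to the entries of $x'\kappa_\tau$, for $x\in\mathbb R^m$, gives $I_m\le C\int_0^{1/2}\kappa_\tau\kappa_\tau'\,dy$, which is the third part. ∎

## Appendix B. A packing lemma

**Lemma B.1.** Let $\varphi:(1,2]\to[-\infty,\infty]$ be measurable with $\int_1^2e^\varphi\,dT\le1$. There are Borel functions $\chi_n\ge0$ with $\sum_n\chi_n\le1$ such that $\mathcal N(T)\ge\varphi(T)/\log8-1$ for every $T\in(1,2]$.

*Proof.* By outer regularity of Lebesgue measure (the Vitali–Carathéodory theorem), there is a lower semicontinuous function $w:(1,2]\to[0,\infty]$ with $w\ge e^\varphi$ everywhere and $\int_1^2w\le2$. Call the intervals $(i4^{-n},(i+1)4^{-n}]$, for $i\in\mathbb Z$ and $n\ge0$, *cells*.

*Stopping cells.* For $j\ge1$, let $\mathcal S_j$ consist of the maximal cells in $(1,2]$ on which the average of $w$ exceeds $8^j$. Each has a parent contained in $(1,2]$, so its average is at most $4\cdot8^j$. It follows that no cell belongs to two of these families, and that the members of $\mathcal S_{j+1}$ cover at most half of any member of $\mathcal S_j$. With $\mathcal S=\bigcup_j\mathcal S_j$, summing a geometric series gives
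$$
\sum_{I\in\mathcal S,\ I\subset J}|I|\le2|J|\qquad\text{for every cell }J. \tag{16}
$$

*Sharing out the time.* Let $I^-=I-|I|$ be the left neighbour of a cell $I$. For $J\in\mathcal S$ and $t\in J^-$ put
$$
\nu_J(t)=\#\{I\in\mathcal S:\ t\in I^-\subset J^-\}\in\{1,2,\dots,\infty\},
$$
and define
$$
\chi_n(t)=\sum_{J\in\mathcal S,\ |J|=4^{-n}}2^{-\nu_J(t)}\,\mathbf 1_{J^-}(t).
$$
For fixed $t$, the cells $J^-$ that contain $t$ are nested. The finite values of $\nu_J(t)$ are therefore distinct positive integers, and $\sum_n\chi_n(t)\le1$.

If $I^-\subset J^-$, then $I$ lies in $J^-$ or in $J$. By (16), the average of $\nu_J$ over $J^-$ is thus at most $4$. Jensen's inequality gives
$$\int_{J^-}2^{-\nu_J(t)}\,dt\ge|J|/16.$$

*Counting active indices.* Suppose $T\in J\in\mathcal S$ and $|J|=4^{-n}$. Then $J^-\subset[T-2\cdot4^{-n},T]$, so $n$ is active at $T$.

If $w(T)>8^j$, lower semicontinuity shows that $T$ lies in a member of $\mathcal S_j$. Different $j$ give different cells containing $T$, and hence different $n$. Therefore
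$$\mathcal N(T)\ge\#\{j\ge1:8^j<w(T)\}\ge\varphi(T)/\log8-1.\qquad∎$$
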